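# Kernel-Based Learning in Almost Linear Time: A Sharp Threshold in the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse approximations make kernel ridge regression and Gaussian process inference cheaper, but for Matérn kernels the cost per observation remains a power of the sample size $n$. Hierarchical alternatives are exponential in the number of features $D$. We determine the cost when the inputs form an arbitrary subset of $\mathbb R^D$ of doubling dimension $d$. For the squared exponential, Matérn and other Gaussian mixture kernels, we maintain the posterior mean, variance and log marginal likelihood of the exact model to accuracy $\varepsilon$ in time
$$\exp\Big(O\big(\sqrt{d\,L\log(DL)}\big)\Big)$$
per observation or query, where $L$ is logarithmic in $n/\varepsilon$ and the other problem parameters. Under the Strong Exponential Time Hypothesis, the exponent is optimal up to a constant factor. For $D\ge(\log n)^2$ and inverse-polynomial accuracy, a dichotomy follows: regression takes time $n^{1+o(1)}$ if $d\log D=o(\log n)$, and needs essentially quadratic time if $d\log D=\Omega(\log n)$. In the first regime, we also obtain near-optimal regret for kernel-based bandits in almost linear time, including the search over actions.

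## 1. Introduction

Kernel ridge regression (KRR) and Gaussian process (GP) models return a prediction together with a measure of its uncertainty. Computing these directly from $n$ observations takes $O(n^3)$ operations. Sparse methods summarize the data by $m$ inducing points and take $O(nm^2)$. Vakili et al. (2022) proved that $m=\tilde O(\gamma_k(n))$ suffices for uniform convergence and near-optimal regret, where $\gamma_k$ is the maximal information gain. However, the Matérn-$\nu$ kernel on a $d$-dimensional cube has $\gamma_k(n)=\Theta(n^{d/(2\nu+d)})$ (Janz et al., 2026), so the total cost is still polynomially larger than $n$.

The question behind this line of work is when a kernel model can be fitted in roughly the time needed to read the data. Hierarchical matrix methods pursue this goal when the number of features $D$ is very small. For general data with $D\gg\log n$, conditional lower bounds rule it out. Many datasets lie between these cases, with many features but few degrees of freedom. This paper determines how much such structure helps. We measure it by the doubling dimension $d$, which requires no manifold, smoothness or sampling distribution.

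**Contributions and paper structure.** Section 2 describes the models and assumptions. In Section 3, we give a deterministic multilevel approximation that tracks the exact posterior under arbitrary insertions and deletions, within the time bound stated in the abstract (Theorem 3.2).

In Section 4, we prove a matching conditional lower bound for every kernel in our class (Theorem 4.1). The two bounds place the boundary between almost linear and quadratic time at
$$d\asymp\frac{\log n}{\log D}$$
(Corollary 4.2). For example, data of bounded intrinsic dimension can be handled in almost linear time whenever $D=n^{o(1)}$. We also show, without any complexity assumption, that the same exponent governs the number of inducing points and the information gain of the squared exponential (SE) kernel (Theorem 4.3).

In Section 5, we turn to black-box optimization over a finite set $\mathcal X$ with horizon $N$. Below the threshold, we obtain $\tilde O(\sqrt{N\gamma_k(N)})$ regret in total time $(N+|\mathcal X|)^{1+o(1)}$ (Theorem 5.2).

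### 1.1 Related Work

The guarantees of Musco and Musco (2017), Burt et al. (2019) and Vakili et al. (2022) use one global low-rank approximation, so their cost is polynomial in the effective dimension. For the SE kernel on sufficiently regular manifolds, Altschuler et al. (2019) bound this dimension by a power of a logarithm. Takhanov (2026) relates it to metric notions of dimension. Solvers such as that of Yu et al. (2016) exploit intrinsic dimension in practice, with guarantees that depend on the ranks they encounter. We are not aware of an earlier almost linear bound in terms of doubling dimension, or of a threshold involving both $d$ and $D$.

**Hierarchical methods.** Chen et al. (2022) give linear-time inference for half-integer Matérn kernels on the line. Schäfer et al. (2021) prove near-linear bounds for Green's functions of elliptic operators on homogeneously spread points. Angleitner et al. (2021) prove that inverses of related interpolation matrices have hierarchical approximations. In both of the latter analyses, the ambient dimension is a constant.

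Our construction borrows several tools:

- nested local expansions (Greengard and Rokhlin, 1987) and total-degree expansions on clusters (Yang et al., 2003);
- splitting a kernel by scale (Katzfuss, 2017; Jiang and Greengard, 2025);
- hierarchies of nets (Krauthgamer and Lee, 2004);
- sparse approximate inverses (Grote and Huckle, 1997), with a Newton–Schulz type correction;
- the conjugation argument of Combes and Thomas (1973).

**Computational lower bounds.** Backurs et al. (2017), Alman et al. (2020) and Alman and Guan (2024) derive hardness of kernel problems from the Strong Exponential Time Hypothesis (SETH), in terms of the ambient dimension. Our reduction starts from the same hypothesis and controls the intrinsic dimension separately.

**Kernel-based black-box optimization.** Batched Pure Exploration (BPE; Li and Scarlett, 2022) has regret $\tilde O(\sqrt{N\gamma_k(N)})$. Ma and Scarlett (2026) show that this rate is optimal up to logarithms for general kernels. The sparse version of Vakili et al. (2022) takes time $\tilde O(N^2\gamma_k(N)^2)$, excluding the search over actions. Calandriello et al. (2022) improve the dependence on $N$, with regret $\tilde O(\gamma_k(N)\sqrt N)$ and a cost per action that is polynomial in $\gamma_k(N)$.

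## 2. Kernel-Based Models and Intrinsic Dimension

### 2.1 Kernel-Based Regression

For observations $(x_i,y_i)$, let $Y$ be the vector of labels, $K=[k(x_i,x_l)]$, $k_X(x)=[k(x,x_i)]_i$, and $A=K+\tau^2I$, where $\tau\in(0,1]$. The posterior mean, which is also the KRR predictor, and the posterior variance are
$$\mu(x)=k_X(x)^\top A^{-1}Y,\qquad \sigma^2(x)=k(x,x)-k_X(x)^\top A^{-1}k_X(x).$$
Up to a known constant, the log marginal likelihood is $-\frac12(Y^\top A^{-1}Y+\log\det A)$. The maximal information gain $\gamma_k(n)$ is the supremum of $\frac12\log\det(I+\tau^{-2}K)$ over $n$ points of the domain.

Throughout, the kernel has the form
$$k(x,x')=\psi(\|x-x'\|^2),\qquad \psi(s)=\int_{[0,\infty)}e^{-ts}\rho(dt),\tag{1}$$
where $\rho$ is a probability measure not concentrated at $0$. These are exactly the continuous, normalized, non-constant radial kernels that are positive semidefinite in every dimension (Schoenberg, 1938). Lengthscales are absorbed into the inputs. Our algorithm accesses $\rho$ through a quadrature rule.

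**Assumption 2.1.** For each $\eta\in(0,1/4]$, one can compute in time $(\log(1/\eta))^{O(1)}$ a finitely supported probability measure $\rho_\eta$ on $[0,\eta^{-O(1)}]$ such that $|\psi(s)-\int e^{-ts}\rho_\eta(dt)|\le\eta$ for $0\le s\le1/\eta$.

**Lemma 2.2.** *Assumption 2.1 holds for the SE kernel and all Matérn and rational quadratic kernels. For every $\psi$ in (1) that is Hölder continuous at $0$, a measure $\rho_\eta$ with the stated support and accuracy exists and has $O(\log^2(1/\eta))$ atoms.*

### 2.2 Doubling Dimension

A set has doubling dimension at most $d$ if each bounded subset can be covered by at most $2^d$ sets of at most half its diameter. Iterating this gives a packing bound. If a subset $Z$ has diameter at most $h$ and pairwise distances greater than $r\le h$, then
$$|Z|\le(2h/r)^d.\tag{2}$$

**Assumption 2.3.** The domain $\mathcal X\subset\mathbb R^D$, $D\ge2$, has doubling dimension at most $d$ and diameter at most $\Delta$, where $d,\Delta\ge1$ are known.

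**Other notations.** For a size bound $n\ge2$ and an accuracy $\varepsilon\in(0,1/2]$, put
$$L=\log\frac{nD\Delta}{\tau\varepsilon},\qquad \Lambda=\log(DL),\qquad P=\frac{4n}{\tau^2}.$$
Then $8\le P\le e^{2L}$ and $\Lambda\le2L$. Matrix norms are spectral unless marked $\|\cdot\|_F$. Implied constants may depend on $\psi$, but never on $d$ or $D$.

## 3. Multilevel Approximation of the Posterior

### 3.1 Locality of the Fine Scales

We begin by showing that a model containing only short lengthscales has a local inverse. The bound is independent of the dimension and of how the points are arranged.

**Theorem 3.1.** *Let $k'(x,x')=\int e^{-t\|x-x'\|^2}\rho'(dt)$, where $\rho'\ge0$ has mass at most one and is supported on $[\ell^{-2},\infty)$. For any collection of at most $n$ points, $A'=\tau^2I+[k'(x_i,x_l)]$ satisfies*
$$\big|(A'^{-1})_{il}\big|\le\frac2{\tau^2}\exp\Big(-\frac{\|x_i-x_l\|}{\ell\sqrt{\log P}}\Big).$$

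The condition number of $A'$ can be of order $P$, yet it affects the decay length only through $\sqrt{\log P}$. The proof is in Appendix C.

### 3.2 Maintaining the Posterior

An *operation* inserts an observation $(x,y)\in\mathcal X\times[-1,1]$, deletes an earlier observation, or queries a point $x\in\mathcal X$. The domain need not be known in advance.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.3, a deterministic algorithm processes any sequence of at most $n$ operations, starting from the empty dataset, with the following guarantees. Each query returns $\mu(x)$ and $\sigma^2(x)$ to within $\varepsilon$. The log marginal likelihood is available to within $\varepsilon$ at all times. Initialization and each operation take worst-case time*
$$\exp\Big(O\big(\sqrt{d\,L\log(DL)}\big)\Big).\tag{3}$$
*The bound counts arithmetic operations. It also holds for bit operations when the inputs are dyadic rationals with $L^{O(1)}$ bits.*

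The proof is in Appendix D. The exponent comes from a tradeoff. We group lengthscales into bands of ratio $b$, and approximate each band by polynomials on cells $b$ times smaller than its shortest lengthscale. Degree $O(L/\log b)$ suffices, so a cell has $D^{O(L/\log b)}$ features. By Theorem 3.1, a cell interacts with only $b^{O(d)}$ others. Balancing the two counts gives (3).

### 3.3 Construction

If $d\Lambda>L$, then (3) allows time $e^{O(L)}$, which suffices to recompute everything directly. We therefore assume $d\Lambda\le L$. For a large constant $C_0$, let
$$\eta=e^{-C_0L},\qquad b=\text{the least power of two}\ \ge2^{10}C_0\,e^{2\sqrt{L\Lambda/d}},\qquad p=\Big\lceil\frac{2\log(1/\eta)}{\log b}\Big\rceil.$$
In particular, $b\ge2^{10}C_0(DL)^2$.

**Scales.** Let $r_J$ be the least power of two that is at least $\Delta$, and put $r_j=b^{j-J}r_J$ and $h_j=b^3r_j$. The number of levels $J\ge1$ is the least for which every atom of $\rho_\eta$ is at most $(br_1)^{-2}$. Thus $J=O(1+C_0L/\log b)$.

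Assign each atom $t$ to the largest $j\le J$ with $t\le(br_j)^{-2}$. The atoms of level $j$ define a kernel $k_j$, with matrix $K_j$ on the current data. Put $A_j=\tau^2I+K_1+\dots+K_j$. For $j<J$, every atom contributing to $A_j$ exceeds $(b^2r_j)^{-2}$.

**Cells.** We keep a tree of *centers*. When $x$ is inserted, find the lowest level $j$ having a center within $r_j$ of $x$. Create a chain of centers at $x$ on all lower levels, and attach the observation to that center through the chain. The first point becomes a center on every level. Centers are never removed.

Centers of level $j$ are more than $r_j$ apart, and level $J$ has a single center. Each observation lies within $r_1+\dots+r_j\le2r_j$ of its level-$j$ ancestor. The observations below a center form its *cell*.

**Features.** A level-$j$ center $c$ carries the monomials $((x-c)/(4r_j))^\alpha$ with $|\alpha|\le p$, set to zero outside its cell. There are $m_0\le(D+1)^p$ of them. Let $U_j$ be the matrix of these features, with one row per observation. Re-expanding a parent's monomials about its children gives
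$$U_{j+1}=U_jV_j,$$
where $V_j$ has nonzero blocks only at child–parent pairs.

A matrix with blocks indexed by centers has *range* $h$ if its $(c,c')$ block vanishes whenever $\|c-c'\|>h$. Define a symmetric matrix $\Gamma_j$ of range $h_j$ as follows. For $\|c-c'\|\le h_j$, its block holds the coefficients of the Taylor polynomial of total degree $p$, at the origin, of
$$(u,u')\mapsto k_j(c+4r_ju,\ c'+4r_ju').$$

**Recursion.** Start from $M_1=\tau^{-2}U_1^\top U_1$, $v_1=\tau^{-2}U_1^\top Y$ and $Q_0=\tau^{-2}\|Y\|^2$. For $j=1,\dots,J$, set
$$
\begin{aligned}
T_j&=I+M_j\Gamma_j,\\
S_j&=\arg\min\{\|I-T_jS\|_F:\ S\text{ has range }3h_j\},\\
\Sigma_j&=\Gamma_jS_j+S_j^\top\Gamma_j-S_j^\top\Gamma_jT_jS_j,\\
W_j&=M_j-M_j\Sigma_jM_j,\qquad w_j=v_j-M_j\Sigma_jv_j,\\
Q_j&=Q_{j-1}-v_j^\top\Sigma_jv_j,
\end{aligned}\tag{4}
$$
and, for $j<J$, set $M_{j+1}=V_j^\top W_jV_j$ and $v_{j+1}=V_j^\top w_j$.

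We will show that $Q_J$ approximates $Y^\top A^{-1}Y$, and that every output can be recovered from this scalar.

The form of $\Sigma_j$ matters. It approximates $\Gamma_jT_j^{-1}$ with an error quadratic in that of $S_j$, so errors add across levels. Losing a factor $P^{O(1)}$ per level would multiply the degree $p$ by $J$, and the result would no longer match the lower bound.

## 4. The Complexity of Kernel-Based Regression

In this section, $d=d(n)$ and $D=D(n)$ are integer sequences, computable in time $O(n)$, such that for large $n$,
$$4\le d\le\log n,\qquad(\log n)^2\le D\le\sqrt n.\tag{5}$$
The *prediction problem* gives $n$ observations with labels in $[-1,1]$ and $n$ test points. The $2n$ locations together have doubling dimension at most $d$. The task is to output all $n$ posterior means to within $\varepsilon$, with probability at least $2/3$.

### 4.1 A Matching Lower Bound

We use SETH for randomized algorithms, through the following consequence (Williams, 2005, with the sparsification lemma of Impagliazzo et al., 2001).

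> **Orthogonal vectors.** For every $\theta>0$ there is $c$ such that no bounded-error algorithm running in time $O(n^{2-\theta})$ can decide, given two lists of $n$ vectors in $\{0,1\}^{\lceil c\log n\rceil}$, whether a vector in the first is orthogonal to a vector in the second.

**Theorem 4.1.** *Assume SETH and (5). Fix any kernel of the form (1) and any $\tau\in(0,1]$. For every $\theta>0$ there is $C$ such that the prediction problem cannot be solved in time $O(n^{2-\theta})$ when*
$$\log\frac1\varepsilon\ \ge\ C\Big(\log n+\frac{(\log n)^2}{d\log D}\Big).\tag{6}$$
*This holds even for inputs of diameter at most $2$ with $O(\log n)$-bit coordinates.*

The proof is in Appendix E. To compare with (3), suppose $d\log D\le\log n$, take $\theta=1/2$, and impose equality in (6). Then $\sqrt{dL\log(DL)}=\Theta(\log n)$, while the time per operation cannot be $O(\sqrt n)$. Hence the $O$ in (3) cannot be replaced by $o$, for any such sequences $d$ and $D$.

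**Corollary 4.2.** *Suppose Assumption 2.1 and (5) hold.*

1. *If $d\log D=o(\log n)$ and $\Delta,1/\tau,1/\varepsilon\le n^{O(1)}$, the prediction problem can be solved in time $n^{1+o(1)}$. The same time suffices for the variances, the log marginal likelihood and the KRR coefficients $A^{-1}Y$.*
2. *If $d\log D=\Omega(\log n)$ and SETH holds, then for every $\theta>0$ there is $C$ such that accuracy $n^{-C}$ cannot be attained in time $O(n^{2-\theta})$.*

In the first case, $L=O(\log n)$ and $\Lambda=O(\log D)$, so (3) is $n^{o(1)}$. The coefficients are $(y_i-\mu(x_i))/\tau^2$. In the second case, the right side of (6) is $O(\log n)$.

### 4.2 Inducing Points and Information Gain

For inducing points $Z$, let $\lambda_{\max}=\|K-k_{X,Z}k_{Z,Z}^{-1}k_{Z,X}\|$. The regression and regret guarantees of Vakili et al. (2022) rest on the condition $\lambda_{\max}\le\tau^2$. Let $m_k(n)$ be the least number such that every dataset of size $n$ in $\mathcal X$ meets this condition with at most that many inducing points.

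**Theorem 4.3.** *Let $\psi(s)=e^{-s/2}$ and $\tau=1$. Assume (5) and $d\log D=o(\log n)$. Over domains in $\mathbb R^D$ of doubling dimension at most $d$ and diameter at most $2$, the suprema of $m_k(n)$ and of $\gamma_k(n)$ are both*
$$\exp\Big(\Theta\big(\sqrt{d\log D\,\log n}\big)\Big).$$

The proof, in Appendix F, is unconditional.

## 5. Kernel-Based Black-Box Optimization in Almost Linear Time

Let $\mathcal X$ be finite. In each of $N$ rounds, a learner selects $x_t\in\mathcal X$ and observes $f(x_t)$ plus noise. Its regret is $\mathcal R(N)=\sum_{t\le N}(\max f-f(x_t))$.

**Assumption 5.1.** The norm of $f$ in the reproducing kernel Hilbert space of $k$ is at most $C_k$. The noise terms are independent and $R$-sub-Gaussian. We treat $C_k$, $R$ and $\tau$ as constants.

### 5.1 Algorithm

We combine BPE with Theorem 3.2 and with lazy variance evaluation, which Desautels et al. (2014) used to accelerate GP bandits. Batch $i$ has length $N_i=\lceil\sqrt{NN_{i-1}}\rceil$, where $N_0=1$, and play stops at round $N$. Since $N_i\ge N^{1-2^{-i}}$, there are $B=O(\log\log N)$ batches.

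Each batch starts with an empty dataset and an active set $\mathcal X_i$, where $\mathcal X_1=\mathcal X$. Take $\varepsilon=\tau^2/(4N)$, and let $\bar\sigma^2(x)$ be the computed variance plus $\varepsilon$. Every active point receives a key, initially $1$. Each round proceeds as follows.

1. Take a point $x$ with the largest key and compute $\bar\sigma^2(x)$.
2. If $\bar\sigma^2(x)$ is below half the key, make it the new key and return to step 1.
3. Otherwise, play $x$ and insert $(x,0)$.

At the end of the batch, rebuild the structure with the observed labels, rescaled into $[-1,1]$. Use it to compute $\bar\mu$ with $|\bar\mu-\mu|\le\varepsilon$ on $\mathcal X_i$. Put
$$\beta=C_k+\frac R\tau\sqrt{2\log\frac{4B|\mathcal X|}{\delta}},\qquad u_i=\bar\mu+(\beta+1)\bar\sigma,\qquad l_i=\bar\mu-(\beta+1)\bar\sigma,$$
and keep $\mathcal X_{i+1}=\{x\in\mathcal X_i:u_i(x)\ge\max_{\mathcal X_i}l_i\}$.

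**Theorem 5.2.** *Let $L'=\log(N|\mathcal X|D\Delta/\delta)$. Under Assumptions 2.1, 2.3 and 5.1, with probability at least $1-\delta$,*
$$\mathcal R(N)=O\Big(B\sqrt{N\gamma_k(N)\log(4B|\mathcal X|/\delta)}\Big),$$
*and the total running time is $(N+|\mathcal X|)\exp\big(O(\sqrt{dL'\log(DL')})\big)$.*

The proof is in Appendix G. If $|\mathcal X|,\Delta,1/\delta\le N^{O(1)}$ and $d\log(D\log N)=o(\log N)$, the time is $(N+|\mathcal X|)N^{o(1)}$, however large $\gamma_k(N)$ is.

## 6. Conclusion

The cost of accurate kernel-based inference is governed by $d\log D$. It is almost linear when this quantity is $o(\log n)$ and, under SETH, at least essentially quadratic when it is $\Omega(\log n)$. These results are asymptotic. We have not optimized the constant in (3), and we make no claim about practical speed. The exact threshold for $D<(\log n)^2$ remains open.

## A. Summary of Main Notation

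- Intrinsic dimension $d$, ambient dimension $D$, diameter $\Delta$, output accuracy $\varepsilon$ and working accuracy $\eta$.
- Levels $j=1,\dots,J$, scale ratio $b$, center separation $r_j$, interaction range $h_j=b^3r_j$ and degree $p$.
- Features $U_j$, transfer matrices $V_j$, kernel coefficients $\Gamma_j$ and partial covariance matrices $A_j$.

## B. Pseudo-Code

**Update at $x$** (insertion or deletion).

1. For $j=J,\dots,1$, list the level-$j$ centers within $31h_j$ of $x$.
2. For an insertion, attach $x$ to the tree.
3. Add or subtract the observation's contribution to $M_1$, $v_1$ and $Q_0$.
4. For $j=1,\dots,J$:
   - recompute the block columns of $W_j$, and the blocks of $w_j$ and $\Sigma_jv_j$, at centers within $16h_j$ of $x$;
   - pass the differences to $Q_j$ and, if $j<J$, to $M_{j+1}$ and $v_{j+1}$.

**Query at $x$.**

1. For each $y\in\{-1,0,1\}$, insert $(x,y)$, record $Q^{(y)}=Q_J$, and delete $(x,y)$.
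2. Set $\hat s=2/(Q^{(1)}+Q^{(-1)}-2Q^{(0)})$.
3. Return the mean $\hat s\,(Q^{(-1)}-Q^{(1)})/4$ and the variance $\hat s-\tau^2$.

## C. Proof of Theorem 3.1 (Locality)

Fix $a\in\mathbb R^D$ with $\|a\|=1/(\ell\sqrt{\log P})$. For $t\ge\ell^{-2}$, let $g\sim\mathcal N(0,2tI)$ and $Z=\langle g,a\rangle/(2t)$. Then $Z$ is a centered Gaussian with variance $\vartheta=\|a\|^2/(2t)\le1/(2\log P)$. Completing the square gives
$$e^{-t\|z\|^2+\langle a,z\rangle}=e^{\vartheta/2}e^{-t\|z-a/(2t)\|^2}=e^{\vartheta/2}\,\mathbb E\big[e^{\mathrm i\langle g,z\rangle}e^{-\mathrm iZ}\big].$$
For a real vector $v$, taking real parts yields
$$\sum_{i,l}v_iv_l\,e^{-t\|x_i-x_l\|^2+\langle a,x_i-x_l\rangle}=e^{\vartheta/2}\,\mathbb E\Big[\cos Z\,\Big|\sum_iv_ie^{\mathrm i\langle g,x_i\rangle}\Big|^2\Big].$$

The squared modulus is at most $n\|v\|^2$, and $e^{\vartheta/2}\le2$. The cosine can be negative only if $|Z|>\pi/2$, which has probability at most $2e^{-\pi^2/(8\vartheta)}\le2P^{-2}$. The sum is therefore at least $-4nP^{-2}\|v\|^2\ge-\tau^2\|v\|^2/2$.

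Let $E=\operatorname{diag}(e^{\langle a,x_i\rangle})$. Integrating against $\rho'$ gives $v^\top EA'E^{-1}v\ge\tau^2\|v\|^2/2$. By Cauchy–Schwarz, $\|EA'E^{-1}v\|\ge\tau^2\|v\|/2$, so $\|EA'^{-1}E^{-1}\|\le2/\tau^2$. In particular,
$$e^{\langle a,x_i-x_l\rangle}\,\big|(A'^{-1})_{il}\big|\le2/\tau^2.$$
Choose $a$ in the direction of $x_i-x_l$. ∎

## D. Proof of Theorem 3.2 (Maintaining the Posterior)

Since $J=O(C_0L)$, $P\le e^{2L}$ and $\varepsilon\ge e^{-L}$, we can fix $C_0$, depending only on $\psi$, so that
$$J^2P^{40}\eta\le\varepsilon.\tag{7}$$
Each operation concerns one location, and reinserting a location creates no center. Hence there are always at most $n$ observations, and at most $n$ centers per level.

### D.1 Estimates for One Level

The following lemma is proved in Appendix H.

**Lemma D.1.** *Let $b\ge2^{10}D^2$ and $r>0$. Let $k'$ be a Gaussian mixture as in (1), with a mixing measure of mass at most one on $[0,(br)^{-2}]$. For any $c,c'$, let $F_p$ be the Taylor polynomial of total degree $p$ of $F(u,u')=k'(c+4ru,c'+4ru')$. Then $|F-F_p|\le\frac12b^{-p/2}$ when $\|u\|,\|u'\|\le1/2$. The absolute values of the coefficients of $F_p$ sum to at most $2.8$.*

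Each row of $U_j$ consists of monomials $u^\alpha$ with $\|u\|\le1/2$. Its squared norm is at most $\sum_{i\ge0}\|u\|^{2i}\le4/3$. Each block of $\Gamma_j$ has Frobenius norm at most $3$.

If two observations have centers within $h_j$, Lemma D.1 bounds their entry in $U_j\Gamma_jU_j^\top-K_j$ by $\eta/2$. Otherwise $j<J$, the observations are at least $h_j/2$ apart, and that entry is at most $e^{-b^2/4}\le\eta/2$ in absolute value. Consequently,
$$\|U_j\|^2\le P,\qquad\|\Gamma_j\|_F\le P,\qquad\|U_j\Gamma_jU_j^\top-K_j\|\le P\eta.\tag{8}$$

Let $G_j$ be $A_j^{-1}$ with the entries at distance greater than $h_j$ set to zero. For $j=J$, no entry is removed. For $j<J$, apply Theorem 3.1 with $\ell=b^2r_j$. Each removed entry is at most $2\tau^{-2}e^{-b/\sqrt{\log P}}\le2\tau^{-2}\eta$ in absolute value. Thus
$$\|A_j^{-1}-G_j\|\le P\eta.\tag{9}$$

### D.2 Accuracy of the Recursion

For the analysis only, define symmetric matrices
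$$H_0=\tau^{-2}I,\qquad H_j=H_{j-1}-H_{j-1}U_j\Sigma_jU_j^\top H_{j-1}.$$
Induction using (4) and $U_{j+1}=U_jV_j$ shows that
$$M_j=U_j^\top H_{j-1}U_j,\qquad v_j=U_j^\top H_{j-1}Y,\qquad Q_j=Y^\top H_jY.$$
We prove by induction that $H_j$ is invertible and
$$\|H_j^{-1}-A_j\|\le2jP\eta.\tag{10}$$
This is clear for $j=0$. Assume it for $j-1$. Write $H=H_{j-1}$, drop the subscript $j$ from $U,\Gamma,M,T,S,\Sigma,G$, and put $\zeta=2JP\eta\le\tau^2/4$.

**Step 1: the exact update.** Let $\bar A=H^{-1}+U\Gamma U^\top$. By (8),
$$\|\bar A-A_j\|\le(2j-1)P\eta\le\zeta.\tag{11}$$
Since $A_{j-1},A_j\succeq\tau^2I$ and $\|A_j\|\le n+1$, the matrices $H$, $\bar A$ and $\bar A^{-1}$ all have norm at most $P$. Direct multiplication verifies
$$T^{-1}=I-U^\top\bar A^{-1}U\Gamma,\qquad \bar A^{-1}=H-HU\,\Gamma T^{-1}U^\top H.\tag{12}$$
In particular, $T$ is invertible, so $S$ is uniquely defined. Also $\|T\|,\|T^{-1}\|\le1+P^3\le P^4$.

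**Step 2: the sparse inverse.** The matrix $S^\circ=I-U^\top GU\Gamma$ has range $2h_j+4r_j\le3h_j$, so it is feasible in (4). By (9) and (11),
$$\|\bar A^{-1}-G\|\le P^2\zeta+P\eta\le P^3\zeta.$$
Hence $\|T^{-1}-S^\circ\|_F\le P^5\zeta$. Optimality of $S$ gives $\|I-TS\|_F\le P^9\zeta$, and so $\|S-T^{-1}\|\le P^{13}\zeta$. To leave room for rounding, we use only
$$\|S-T^{-1}\|\le P^{14}\zeta.\tag{13}$$

**Step 3: the correction.** The matrices $\Gamma T=\Gamma+\Gamma M\Gamma$ and $\Gamma T^{-1}$ are symmetric, the latter by (12). Expanding the right side therefore verifies
$$\Gamma T^{-1}-\Sigma=(S-T^{-1})^\top\,\Gamma T\,(S-T^{-1}).$$
By (13), this matrix has norm at most $P^{33}\zeta^2$. The second identity in (12) now gives $\|H_j-\bar A^{-1}\|\le P^{36}\zeta^2$.

By (7), $\|\bar A\|\,P^{36}\zeta^2\le1/2$. Thus $H_j$ is invertible, and
$$\|H_j^{-1}-\bar A\|\le2P^{38}\zeta^2=8J^2P^{40}\eta^2\le P\eta.$$
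Together with (11), this proves (10).

Assumption 2.1 gives $\|A_J-A\|\le n\eta$, because $\Delta^2\le1/\eta$. Therefore $\|H_J-A^{-1}\|\le2P^2\zeta$. Since $\|Y\|^2\le P$,
$$|Q_J-Y^\top A^{-1}Y|\le2P^3\zeta\le\varepsilon_0,\qquad\text{where }\varepsilon_0=P^{-35}\varepsilon.\tag{14}$$

### D.3 Recovering the Posterior

Let $s=\tau^2+\sigma^2(x)\in[\tau^2,2]$. By the Schur complement formulas, inserting $(x,y)$ increases $Y^\top A^{-1}Y$ by $(y-\mu(x))^2/s$ and increases $\log\det A$ by $\log s$.

By (14), the three values recorded in a query give $1/s$ to within $2\varepsilon_0$ and $\mu(x)/s$ to within $\varepsilon_0/2$. We have $1/s\ge1/2$ and $|\mu(x)/s|\le P^2$. Hence the errors in $s$, $\log s$ and $\mu(x)$ are at most $16\varepsilon_0$, $8\varepsilon_0$ and $18P^2\varepsilon_0$, respectively.

To maintain $\log\det A$, query before each requested insertion and add $\log\hat s$. Query after each requested deletion and subtract it. The accumulated error is at most $8n\varepsilon_0$. All outputs are thus accurate to within $\varepsilon$.

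### D.4 Cost of an Update

**Ranges.** The matrix $M_1$ is block diagonal. If $M_j$ has range $h_j$, then $T_j$, $\Sigma_j$ and $W_j$ have ranges $2h_j$, $9h_j$ and $11h_j$. So $M_{j+1}$ has range $11h_j+2r_{j+1}\le h_{j+1}$. These ranges therefore hold on every level.

**Dependence.** The minimization in (4) separates over columns. The problem for block column $c$ has unknowns within $3h_j$ of $c$ and nontrivial equations within $5h_j$. Thus block column $c$ of $\Sigma_j$ depends only on the centers, and the entries of $M_j$, within $14h_j$ of $c$. It follows that block column $c$ of $W_j$, and block $c$ of $w_j$ and of $\Sigma_jv_j$, depend only on the centers and the entries of $M_j,v_j$ within $15h_j$ of $c$.

**Propagation.** Regard entries at a new center as having previously been zero. We claim that an update at $x$ changes the level-$j$ centers, and the entries of $M_j$ and $v_j$, only at indices within $h_j$ of $x$.

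New centers are located at $x$, and the claim is clear for $j=1$. If it holds for $j$, then only the columns and blocks within $16h_j$ of $x$ need recomputing. The changed entries of $W_j$ have both indices within $27h_j$ of $x$. Their parents lie within $27h_j+r_{j+1}\le h_{j+1}$, which proves the claim for $j+1$.

The scalar $v_j^\top\Sigma_jv_j$ is a sum over centers of $(v_j)_c^\top(\Sigma_jv_j)_c$, and is updated from the same blocks. So the procedure in Appendix B reproduces (4) exactly for the current data and tree. In particular, (14) does not deteriorate with the number of updates.

**Time.** The work on level $j$ involves only centers within $31h_j$ of $x$. By (2), there are at most $(124b^3)^d\le b^{4d}$ of them. Their parents belong to the corresponding list on level $j+1$, and each center has at most $(4b)^d$ child centers. The lists can therefore be built from the root downward. Blocks are stored in balanced search trees.

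A block of $\Gamma_j$ or $V_j$ costs $(m_0DL)^{O(1)}$ to compute, since Gaussians and monomials factor over coordinates. The remaining work is dense linear algebra on matrices of order at most $b^{4d}m_0$. The logarithm of the total cost is
$$O\big(d\log b+p\log(D+1)+\Lambda\big)=O\big(\sqrt{dL\Lambda}\big).$$

### D.5 Bit Complexity

Round the entries of $\Gamma_j$ symmetrically to dyadic rationals, with error at most $\eta/(10m_0^2)$. The bounds (8) still hold. Solve each least squares problem exactly, which takes polynomial time in its bit length. Then round the solution, by a fixed rule, with entrywise error at most $\eta/(nm_0)$. This moves $S_j$ by at most $\eta$ in norm, so (13) still holds. Both roundings leave zero entries unchanged.

Perform the rest of (4) exactly. The entries of $U_1$, $V_j$, $\Gamma_j$ and $S_j$ are dyadic with $L^{O(1)}$ bits. Given these, the recursion is a polynomial of degree at most three in $(M_j,v_j)$. From one level to the next, the bit length of a common denominator therefore at most triples, plus $L^{O(1)}$. All stored numbers have $3^JL^{O(1)}$ bits. Since $J=O(1+\sqrt{dL/\Lambda})$, this factor is absorbed in (3). ∎

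## E. Proof of Theorem 4.1 (Lower Bound)

We use the following lemma, proved in Appendix H, to place arbitrary vectors inside a set of low doubling dimension.

**Lemma E.1.** *Let $d\ge4$, $d_0=\lfloor d/4\rfloor<D$ and $n_0\ge2$. There are explicit dyadic points $g_1,\dots,g_{n_0}\in\mathbb R^{d_0}$, of diameter at most $1$, and a power of two $\omega\le1/(2D)$ with*
$$\log(1/\omega)=O\Big(\frac{\log n_0}{d}+\log D\Big),$$
*such that the following holds. For all $u_1,\dots,u_{n_0}\in[-1,1]^{D-d_0}$, the set $\{(g_i,\omega u_i)\}$ has doubling dimension at most $d$ and diameter at most $2$.*

We may assume $\theta\le1/2$. Suppose the prediction problem can be solved in time $O(n^{2-\theta})$. Take an orthogonal vectors instance with the constant $c$ corresponding to $\theta/2$.

**Encoding.** Let $w=\lfloor\frac14\log_2D\rfloor$. Pad the vectors with zeros and cut each into $p$ blocks of length $w$, where
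$$p=O(\log n/\log D)=o(\log n).$$
For the $i$th vector of the first list, let $u_i^j\in\{0,1\}^{2^w}$ be the one-hot encoding of its $j$th block. For the $l$th vector of the second list, let $v_l^j\in\{0,1\}^{2^w}$ indicate all strings orthogonal to its $j$th block. Then $\langle u_i^j,v_l^j\rangle\in\{0,1\}$. The pair $(i,l)$ is orthogonal exactly when all $p$ of these inner products equal $1$.

By (5), $d_0+p2^w\le D$ for large $n$. Apply Lemma E.1 with $n_0=2n$. For each $\xi\in\{-1,1\}^p$, define training and test points, padded with zeros, by
$$x_i=(g_i,\omega u_i^1,\dots,\omega u_i^p),\qquad z_{l,\xi}=(g_{n+l},\omega\xi_1v_l^1,\dots,\omega\xi_pv_l^p).$$
For each fixed $\xi$, these $2n$ points form a valid input. The training points do not depend on $\xi$.

**Isolating orthogonal pairs.** We have
$$\|x_i-z_{l,\xi}\|^2=s_{il}-2\omega^2\sum_j\xi_j\langle u_i^j,v_l^j\rangle,$$
where $s_{il}\le2$ does not depend on $\xi$. By (1),
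$$a_{il}:=\sum_\xi\Big(\prod_j\xi_j\Big)k(x_i,z_{l,\xi})=\int e^{-ts_{il}}\prod_{j=1}^p2\sinh\big(2t\omega^2\langle u_i^j,v_l^j\rangle\big)\,\rho(dt).$$
This is zero unless $(i,l)$ is orthogonal. Fix an interval $[t_0,t_1]\subset(0,\infty)$ of positive $\rho$-measure. For an orthogonal pair,
$$a_{il}\ge\rho([t_0,t_1])\,e^{-2t_1}(4t_0\omega^2)^p\ge a_*:=(c_\psi\omega^2)^p,$$
where $c_\psi>0$ is a rational constant depending only on $\psi$.

**Detection.** Choose independent uniform labels in $\{-1,1\}$, and use the same labels for every $\xi$. With $a_l=(a_{il})_i$, put
$$Z_l=\sum_\xi\Big(\prod_j\xi_j\Big)\mu(z_{l,\xi})=\langle A^{-1}a_l,Y\rangle.$$
If there is no orthogonal pair, every $Z_l$ is zero. Otherwise, since $\|A\|\le2n$, some $l$ has $\|A^{-1}a_l\|\ge a_*/(2n)$. A Rademacher sum satisfies $\mathbb EZ_l^4\le3(\mathbb EZ_l^2)^2$, so the Paley–Zygmund inequality gives
$$\Pr\big[|Z_l|\ge a_*/(4n)\big]\ge3/16.$$

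Run the assumed algorithm for all $2^p$ values of $\xi$. Take coordinatewise medians over $O(\log n)$ runs, so that all answers are accurate with probability $1-o(1)$. This gives every $Z_l$ to within $2^p\varepsilon$.

If $2^p\varepsilon<a_*/(8n)$, thresholding at $a_*/(8n)$ and repeating a constant number of times decides the instance with bounded error. This condition follows from (6) for large $C$, because
$$\log\frac{8n\,2^p}{a_*}=O\Big(\log n+p\Big(\frac{\log n}{d}+\log D\Big)\Big)=O\Big(\log n+\frac{(\log n)^2}{d\log D}\Big).$$
The total time is $2^p(n^{2-\theta}+nD)(\log n)^{O(1)}=O(n^{2-\theta/2})$, a contradiction. ∎

## F. Proof of Theorem 4.3 (Inducing Points and Information Gain)

**Upper bound.** Put
$$b=2^{10}e^{2\sqrt{\log n\log D/d}}\ge2^{10}D^2,\qquad r=1/b,\qquad p=\lceil4\log n/\log b\rceil.$$
Given $n$ points, choose a maximal subset with pairwise distances greater than $r$, and assign each point to a member within distance $r$. By (2), there are at most $(4b)^d$ cells.

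Apply Lemma D.1 to every pair of cells. It shows that $K$ is within $n^{-2}$ entrywise, and hence within $1/n$ in norm, of a matrix of rank at most
$$m_1=(4b)^d(D+1)^p=\exp\big(O(\sqrt{d\log D\log n})\big).$$
So all but $m_1$ eigenvalues of $K$ are at most $1/n$, and none exceeds $n$. Consequently,
$$\gamma_k(n)\le m_1\log(1+n)+1,\qquad \tilde d:=\operatorname{tr}\big(K(K+I)^{-1}\big)\le m_1+1.$$
Musco and Musco (2017, Theorem 7) show that $O(\tilde d\log(2+\tilde d))$ inducing points suffice for $\lambda_{\max}\le1$. This bounds $m_k(n)$.

**Lower bound.** For a small constant $c>0$, put
$$q=\lfloor D^{1/4}\rfloor,\qquad p=\big\lfloor c\sqrt{d\log n/\log D}\big\rfloor,\qquad n_0=q^p.$$
Then $p\to\infty$ and $\log n_0=\Theta(\sqrt{d\log D\log n})=o(\log n)$. Also $d_0+pq\le D$ for large $n$. Apply Lemma E.1, letting $u_i$ run over all concatenations of $p$ standard basis vectors of $\mathbb R^q$.

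The kernel matrix of these points is the entrywise product $K^g\circ K^u$ of the kernel matrices of the $g_i$ and of the $\omega u_i$. Here $K^g$ is positive semidefinite with unit diagonal. The matrix $K^u$ is the $p$th Kronecker power of $(1-e^{-\omega^2})I+e^{-\omega^2}\mathbf 1\mathbf 1^\top$. By the Schur product theorem,
$$K^g\circ K^u\succeq(1-e^{-\omega^2})^pI\succeq(\omega^2/2)^pI.$$
Moreover,
$$p\log(2/\omega^2)=O\Big(\frac{p^2\log D}{d}+p\log D\Big)\le O(c^2)\log n+o(\log n).$$
For small $c$ and large $n$, the least eigenvalue is therefore at least $n^{-1/2}$.

Form a dataset of size $n$ containing each point at least $\lfloor n/n_0\rfloor$ times. Its kernel matrix has $n_0$ eigenvalues of size at least $\lfloor n/n_0\rfloor n^{-1/2}>1$. Thus $\gamma_k(n)\ge\frac12n_0\log2$. Every approximation of rank below $n_0$ has error greater than $1$, so $m_k(n)\ge n_0$. ∎

## G. Proof of Theorem 5.2 (Regret and Time for Optimization)

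Within a batch, let $\sigma_j^2$ be the exact variance after $j$ selections. In terms of the unit-norm feature map $\phi$ of $k$,
$$\sigma_j^2(x)=\tau^2\Big\langle\phi(x),\Big(\tau^2I+\sum_{l\le j}\phi(x_l)\otimes\phi(x_l)\Big)^{-1}\phi(x)\Big\rangle\ge\frac{\tau^2}{N+\tau^2}\ge2\varepsilon.$$
Hence $\sigma^2\le\bar\sigma^2\le2\sigma^2$ and $\varepsilon\le\bar\sigma$ at all times.

**Exploration.** Variances decrease within a batch, so every key remains an upper bound on the current variance. The acceptance rule then gives $\sigma_{j-1}^2(x_j)\ge\frac14\max_{\mathcal X_i}\sigma_{j-1}^2$. Srinivas et al. (2010) show that $\sum_j\sigma_{j-1}^2(x_j)\le2\gamma_k(N)/\log(1+\tau^{-2})$ for any sequence of at most $N$ points. At the end of a complete batch, it follows that
$$\max_{\mathcal X_i}\bar\sigma^2\le\frac8{N_i}\sum_{j\le N_i}\sigma_{j-1}^2(x_j)=O\Big(\frac{\gamma_k(N)}{N_i}\Big).\tag{15}$$

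**Confidence.** Conditional on earlier batches, the points of a batch are deterministic. For such a design and a fixed $x$, Vakili et al. (2021, Theorem 1) show that, with probability at least $1-\delta'$,
$$|f(x)-\mu(x)|\le\Big(C_k+\frac R\tau\sqrt{2\log(2/\delta')}\Big)\sigma(x).$$
By a union bound, with probability at least $1-\delta/2$ we have $l_i\le f\le u_i$ on $\mathcal X_i$ for every complete batch $i$.

**Regret.** On this event, a maximizer $x^*$ is never eliminated. Each $x\in\mathcal X_{i+1}$ has $u_i(x)\ge l_i(x^*)$, so
$$f(x^*)-f(x)\le(u_i-l_i)(x^*)+(u_i-l_i)(x)\le4(\beta+1)\max_{\mathcal X_i}\bar\sigma.$$
By (15) and $N_{i+1}\le2\sqrt{NN_i}$, batch $i+1$ contributes $O((\beta+1)\sqrt{N\gamma_k(N)})$. The first batch contributes at most $2C_k\lceil\sqrt N\rceil$. Summing over batches proves the regret bound.

**Time.** Every rejection at least halves a key, and keys stay in $[2\varepsilon,1]$. Each point is therefore rejected $O(\log N)$ times per batch. A batch uses $O(N+|\mathcal X|\log N)$ operations on the posterior and on a priority queue.

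With probability at least $1-\delta/2$, all labels have absolute value at most $C_k+R\sqrt{2\log(4N/\delta)}$. The accuracy required after rescaling then corresponds to $L=O(L')$. Theorem 3.2 gives the stated time. ∎

## H. Proofs of Auxiliary Lemmas

### H.1 Proof of Lemma 2.2 (Quadrature)

The SE kernel has a single atom. The Matérn and rational quadratic kernels with parameter $\nu$ satisfy
$$\psi(s)=\frac1{\Gamma(\nu)}\int_{\mathbb R}\exp\big(\nu z-e^z-s\,t(z)\big)\,dz,$$
with $t(z)=\nu e^{-z}/2$ and $t(z)=e^z/(2\nu)$, respectively. On the strip $|\operatorname{Im}z|\le\pi/3$, the integrand is analytic and bounded in modulus by $\exp(\nu\operatorname{Re}z-e^{\operatorname{Re}z}/2)$, uniformly in $s\ge0$.

The trapezoidal rule with step $h$ therefore has error $O(e^{-2\pi^2/(3h)})$ (Trefethen and Weideman, 2014, Theorem 5.1). Take $1/h=O(\log(1/\eta))$ and keep the nodes with $|z|=O(\log(1/\eta))$. This gives positive weights, atoms at most $\eta^{-O(1)}$, and error at most $\eta/2$. The case $s=0$ shows that normalizing the weights adds at most $\eta/2$.

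Now let $\psi$ be Hölder continuous at $0$. Since $\rho((T,\infty))\le2(1-\psi(1/T))$, the mass above some $T=\eta^{-O(1)}$ is at most $\eta/3$. Move this mass, and the mass below $\eta^2/3$, to $0$. For $s\le1/\eta$, the resulting error is at most $2\eta/3$.

Split the remaining range into $O(\log(1/\eta))$ intervals $[T',2T']$. The function $t\mapsto e^{-ts}$ is bounded by $1$ on the disc $|t-3T'/2|\le3T'/2$. On $[T',2T']$, it is therefore within $3^{-q}/2$ of a polynomial of degree $q$. By Carathéodory's theorem, the part of $\rho$ on each interval can be replaced by $q+1$ atoms with the same moments of degrees $0,\dots,q$. Choose $q=O(\log(1/\eta))$ with $3^{-q}\le\eta/3$. ∎

### H.2 Proof of Lemma D.1 (Local Polynomial Approximation)

The function $F$ extends to an entire function on $\mathbb C^{2D}$. For $z\in\mathbb C^D$, we have $|\exp(-t\sum_iz_i^2)|\le e^{t\|\operatorname{Im}z\|^2}$. If the complex vectors $u,u'$ have norm at most $b/8$, then $z=c-c'+4r(u-u')$ has $\|\operatorname{Im}z\|\le br$. Hence $|F(u,u')|\le e$ there.

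For $\|u\|,\|u'\|\le1/2$, apply Cauchy's estimate to $\lambda\mapsto F(\lambda u,\lambda u')$ on $|\lambda|\le b/4$. This gives
$$|F-F_p|\le e\sum_{i>p}(4/b)^i\le\tfrac12b^{-p/2}.$$
The bound $|F|\le e$ also holds on the polydisc of radius $b/(8\sqrt D)$. By Cauchy's estimate in $2D$ variables, the absolute values of all Taylor coefficients sum to at most
$$e\,(1-8\sqrt D/b)^{-2D}\le\frac{e}{1-16D^{3/2}/b}\le\frac e{1-2^{-6}}<2.8.\qquad∎$$

### H.3 Proof of Lemma E.1 (Low-Dimensional Embedding)

Let $s=\lceil n_0^{1/d_0}\rceil$. Let $h$ be the largest power of two at most $1/(sD)$, and $\omega$ the largest power of two at most $h/(2D)$. Choose distinct points $g_i\in h\{1,\dots,s\}^{d_0}$. Their diameter is at most $1$. The bound on $\log(1/\omega)$ follows from $d_0\ge d/8$.

Write $x_i=(g_i,\omega u_i)$. Since $\|\omega u_i\|\le h/2$ and distinct grid points are at least $h$ apart,
$$\|g_i-g_l\|\le\|x_i-x_l\|\le\sqrt2\,\|g_i-g_l\|.$$
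In particular, the diameter is at most $2$.

A subset of diameter $\Delta'$ projects into a ball of radius $\Delta'$ in $\mathbb R^{d_0}$. By the volume bound, this ball is covered by $13^{d_0}$ balls of radius $\Delta'/6$. The points above each small ball have diameter at most $\sqrt2\,\Delta'/3\le\Delta'/2$. Finally, $13^{d_0}\le2^d$. ∎
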